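# A nearest-point proof of the error bounds for generalized vector inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the residual error bound in [S, Theorem 3.2] for generalized vector inverse mixed quasi-variational inequalities. The assumptions are Lipschitz data, strong monotonicity along the set-valued mappings, solvable scalar component problems, and a generalized projection that varies slowly enough with the constraint set. The proof uses only the definition of this projection, and it gives the same constant on the same range of parameters. The printed statement needs three corrections, all implicit in its original proof, and examples show that it is false without them. The bounds for the regularized gap function and the D-gap function follow.

## 1. Introduction

An error bound controls the distance to the solution set by a computable quantity. For strongly monotone Lipschitz variational inequalities, the bound by the projection residual goes back to Pang [9]; see also [3, Theorem 2.3.3]. Solodov [10] treated mixed variational inequalities.

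In 2013, Aussel et al. [1] obtained error bounds for inverse quasi-variational inequalities. Li and Zou [7] added a convex term, Wang et al. [12] passed to vector problems, and Chang et al. [2] allowed set-valued data. The paper [S] considers two set-valued mappings. Its main result is a residual bound, from which its other error bounds are derived. Recently, Tran [11, Lemma 2.8] presented a short argument by nonexpansiveness for scalar inverse quasi-variational inequalities. It requires the Lipschitz constant to be less than $\sqrt2$ times the monotonicity modulus, so it does not cover that result.

The proof in [S] follows the classical plan. It characterizes the generalized projection by a variational inequality and adds this to the inequality satisfied by a solution. It then splits the sum into four inner products and changes the constraint set in two separate estimates.

Our aim is to replace these steps by one observation. A solution minimizes a convex function, so the generalized projection is an ordinary nearest point on the segment joining it to that minimizer. The angle there is not acute, and the bound follows in one line. We need no variational or fixed-point characterization and no nonexpansiveness, and the constraint set is changed only once.

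The angle inequality itself is known. It is an instance of the firm nonexpansiveness of proximal mappings [8], and the classical plan also reaches it. The link between proximal points and projections onto sublevel sets, which lies behind our observation, is standard too; see [4]. Our contribution is the shorter route to the theorem. We also justify a step that [S] leaves unproved (Lemma 2.2) and lower the constant (Remark 3.2).

## 2. Preliminaries

Let $\Omega,\mathcal F,\mathcal T:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty closed convex values. For $i=1,\dots,m$, let $p,P_i,Q_i:\mathbb R^n\to\mathbb R^n$ be mappings and let $\zeta_i:\mathbb R^n\to\mathbb R$ be convex. The problem GVIMQVI asks for $\bar x$ with $p(\bar x)\in\Omega(\bar x)$, together with $\bar u\in\mathcal F(\bar x)$ and $\bar v\in\mathcal T(\bar x)$, such that

$$\Big(\langle P_i(\bar u)+Q_i(\bar v),\,y-p(\bar x)\rangle+\zeta_i(y)-\zeta_i(p(\bar x))\Big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in\Omega(\bar x).\tag{1}$$

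The scalar problem $(\mathrm{GVIMQVI})^i$ asks instead that the $i$th coordinate in (1) be nonnegative for all $y\in\Omega(\bar x)$. A vector with a nonnegative coordinate is not in $-\operatorname{int}\mathbb R^m_+$, so the solution sets satisfy

$$\operatorname{sol}(\mathrm{GVIMQVI})^i\subseteq\operatorname{sol}(\mathrm{GVIMQVI}).\tag{2}$$

We use the following hypotheses for every $i$. All the constants are positive.

**(H1)** $\mathcal F$ and $\mathcal T$ are Lipschitz in the Hausdorff distance with constants $\delta$ and $\eta$. The mappings $P_i,Q_i,p$ are Lipschitz with constants $\sigma_i,\varrho_i,\ell$.

**(H2)** $(P_i,p)$ is a strongly monotone couple along $\mathcal F$, and $(Q_i,p)$ is a relaxed monotone couple along $\mathcal T$, with moduli $\mu_i>\pi_i$. That is, for all $x,y\in\mathbb R^n$,

$$\begin{aligned}\langle P_i(u)-P_i(u'),\,p(x)-p(y)\rangle&\ge\mu_i\|x-y\|^2,&&\forall u\in\mathcal F(x),\ u'\in\mathcal F(y),\\ \langle Q_i(v)-Q_i(v'),\,p(x)-p(y)\rangle&\ge-\pi_i\|x-y\|^2,&&\forall v\in\mathcal T(x),\ v'\in\mathcal T(y).\end{aligned}$$

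We abbreviate
$$L_i=\delta\sigma_i+\eta\varrho_i,\qquad\nu_i=\mu_i-\pi_i.$$

**Definition 2.1** ([13]). Let $\rho>0$, let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\zeta:\mathbb R^n\to\mathbb R$ be convex. The generalized $\zeta$-projection of $z$ onto $K$ is

$$\Pi^\zeta_K z=\operatorname*{argmin}_{y\in K}\big\{\|y-z\|^2+2\rho\zeta(y)\big\}.$$

The minimizer exists and is unique, because the objective is continuous and strongly convex.

The proof in [S] applies the Hausdorff–Lipschitz bounds to arbitrary elements of $\mathcal F(x)$, $\mathcal F(\bar x)$, $\mathcal T(x)$ and $\mathcal T(\bar x)$, although these bounds control only nearest points. The next lemma shows that the resulting estimate is nevertheless correct. It is immediate when $\mathcal F$ and $\mathcal T$ are single-valued. In general it is an analogue of Kenderov's result [5] that lower semicontinuous monotone mappings are single-valued.

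**Lemma 2.2.** *Under (H1) and (H2), the vector $A_i(x)=P_i(u)+Q_i(v)$ does not depend on the choice of $u\in\mathcal F(x)$ and $v\in\mathcal T(x)$. For all $x,y\in\mathbb R^n$,*

$$\|A_i(x)-A_i(y)\|\le L_i\|x-y\|,\qquad\langle A_i(x)-A_i(y),\,p(x)-p(y)\rangle\ge\nu_i\|x-y\|^2.\tag{3}$$

*Proof.* Let $\mathcal A(x)=P_i(\mathcal F(x))+Q_i(\mathcal T(x))$ and $s\in\mathcal A(x)$. By (H2), every $t\in\mathcal A(y)$ satisfies $\langle s-t,p(x)-p(y)\rangle\ge\nu_i\|x-y\|^2$. By (H1), taking nearest points, some $t\in\mathcal A(y)$ satisfies $\|s-t\|\le L_i\|x-y\|$. These two facts show that $p$ has a Lipschitz inverse on its range. They also give (3), once $\mathcal A(x)$ is known to be a singleton.

Suppose that $s'\in\mathcal A(x)$ and $s'\ne s$. With the $t$ just chosen,

$$\langle s'-s,\,p(y)-p(x)\rangle\le\langle t-s,\,p(y)-p(x)\rangle\le L_i\ell\|x-y\|^2.$$

By symmetry, $|\langle s'-s,p(y)-p(x)\rangle|\le L_i\ell\|x-y\|^2$ for all $y$. Thus $p$ maps the ball of radius $\varepsilon$ about $x$ into a set of diameter $O(\varepsilon)$ lying in a slab of width $O(\varepsilon^2)$. This image has volume $O(\varepsilon^{n+1})$. The Lipschitz map $p^{-1}$ multiplies volume by at most a constant, so the ball also has volume $O(\varepsilon^{n+1})$. This is false as $\varepsilon\to0$. ∎

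## 3. The residual gap function

For $\rho>0$, the residuals and the residual gap function are

$$R^i_\rho(x)=p(x)-\Pi^{\zeta_i}_{\Omega(x)}[p(x)-\rho A_i(x)],\qquad r_\rho(x)=\min_{1\le i\le m}\|R^i_\rho(x)\|.$$

By Lemma 2.2, these are the quantities of [S] for every choice of $u\in\mathcal F(x)$ and $v\in\mathcal T(x)$.

**Theorem 3.1.** *Assume (H1) and (H2), and let $\rho>0$. For each $i$, suppose that $(\mathrm{GVIMQVI})^i$ has a solution and that there is $\kappa_i>0$ such that*

$$\big\|\Pi^{\zeta_i}_{\Omega(x)}z-\Pi^{\zeta_i}_{\Omega(y)}z\big\|\le\kappa_i\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n\text{ and }z=p(x)-\rho A_i(x),\tag{4}$$

$$\rho\nu_i>\kappa_i(\rho L_i+\ell).\tag{5}$$

*Put*

$$C_i(\rho)=\frac{\rho L_i+\ell}{\rho\nu_i-\kappa_i(\rho L_i+\ell)}=\frac{\rho(\delta\sigma_i+\eta\varrho_i)+\ell}{\rho\mu_i-\rho\pi_i-\rho\kappa_i(\delta\sigma_i+\eta\varrho_i)-\kappa_i\ell}.$$

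*Then, for every $x\in\mathbb R^n$ and every index $i$ attaining the minimum in $r_\rho(x)$,*

$$d(x,\operatorname{sol}(\mathrm{GVIMQVI}))\le C_i(\rho)\,r_\rho(x).\tag{6}$$

*In particular, the constant $\max_iC_i(\rho)$ works for all $x$.*

Condition (5) is equivalent to the two conditions $\kappa_i<\nu_i/L_i$ and $\rho>\kappa_i\ell/(\nu_i-\kappa_iL_i)$ of [S]. That paper also assumes that the scalar problems have a common solution, which is not needed.

*Proof.* Fix $x$ and $i$, and let $\bar x$ solve $(\mathrm{GVIMQVI})^i$. Put $\Delta=\|x-\bar x\|$ and $w=\Pi^{\zeta_i}_{\Omega(\bar x)}[p(x)-\rho A_i(x)]$, and let

$$a=\rho\big(A_i(x)-A_i(\bar x)\big),\qquad b=p(x)-p(\bar x),\qquad e=p(x)-w.$$

By (4), $\|e\|\le\|R^i_\rho(x)\|+\kappa_i\Delta$.

Since $\bar x$ is a solution, $p(\bar x)$ minimizes the convex function $h(y)=\langle A_i(\bar x),y\rangle+\zeta_i(y)$ on $\Omega(\bar x)$. Set $q=p(x)-a$, so that $p(x)-\rho A_i(x)=q-\rho A_i(\bar x)$. Expanding the square in Definition 2.1 shows that $w$ minimizes
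$$\|y-q\|^2+2\rho h(y)$$
on the same set.

On the segment from $w$ to $p(\bar x)$, convexity gives $h\le h(w)$. Hence no point of this segment is closer to $q$ than $w$ is. Differentiating the squared distance along the segment at $w$ gives $\langle q-w,\,p(\bar x)-w\rangle\le0$, that is,

$$\langle e-a,\,e-b\rangle\le0.\tag{7}$$

By (3), (7) and the Cauchy–Schwarz inequality,

$$\rho\nu_i\Delta^2\le\langle a,b\rangle\le\langle a+b,e\rangle\le(\rho L_i+\ell)\,\Delta\,\big(\|R^i_\rho(x)\|+\kappa_i\Delta\big).\tag{8}$$

In view of (5), this gives $\Delta\le C_i(\rho)\|R^i_\rho(x)\|$. Now (6) follows from (2). ∎

**Remark 3.2.** The middle step of (8) discards $\|e\|^2$. Keeping it gives $0\le\langle a,b\rangle+\|e\|^2\le\|e\|\,\|a+b\|$. On squaring, the terms $2\langle a,b\rangle\|e\|^2$ cancel, and so

$$\langle a,b\rangle\le\|e\|\sqrt{\|a\|^2+\|b\|^2}.$$

Thus Theorem 3.1 remains true when $\rho L_i+\ell$ is replaced by the smaller number $\sqrt{\rho^2L_i^2+\ell^2}$, both in (5) and in the first formula for $C_i(\rho)$. For ordinary variational inequalities, the classical constant was sharpened earlier by Khanh and Minh [6].

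**Remark 3.3.** Our formulation corrects the wording of [S] in three places. In each, it states what the proof in [S] uses, and the literal alternative is false. In the examples below, $n=\rho=1$, $\zeta_i=0$, $Q_i=0$, $\mathcal T(x)=\{0\}$, and $\Omega$ is constant. Hence $\pi_i,\varrho_i,\eta,\kappa_i$ may be taken arbitrarily small.

(i) *Feasibility must mean $p(\bar x)\in\Omega(\bar x)$, rather than $\bar x\in\Omega(\bar x)$.* Take $m=1$, $\mathcal F(x)=\{x\}$, $P_1(x)=x$, $p(x)=x-2$ and $\Omega(x)=[0,1]$. Under the second reading the solution set is $[0,1]$, yet $r_1(2)=0$.

(ii) *Monotonicity must be taken along the set-valued mappings.* Take $m=1$, $P_1(x)=p(x)=x$, $\mathcal F(x)=\{\arctan x\}$ and $\Omega(x)=\mathbb R$. The couple $(P_1,p)$ is strongly monotone if $\mathcal F$ is ignored. The only solution is $0$, yet $r_1(x)=|\arctan x|$ is bounded.

(iii) *The index in (6) cannot be arbitrary.* Take $m=2$, $\mathcal F(x)=\{x\}$, $P_1(x)=p(x)=x$, $P_2(x)=x/4$ and $\Omega(x)=\mathbb R$. The only solution is $0$ and $r_1(x)=|x|/4$, while $C_1(1)$ can be arbitrarily close to $2$.

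## 4. The regularized gap function

For completeness, we deduce the other two error bounds, Corollaries 4.3 and 5.3 of [S]. The comparisons with the residual used here are standard; see [10, 14]. For fixed $x$, put

$$c_i(y)=\langle A_i(x),p(x)-y\rangle+\zeta_i(p(x))-\zeta_i(y),$$

$$g^i_\rho(x)=\max_{y\in\Omega(x)}\Big\{c_i(y)-\frac1{2\rho}\|p(x)-y\|^2\Big\}.\tag{9}$$

Completing the square and using Definition 2.1 shows that the maximum is attained at $p(x)-R^i_\rho(x)$. The regularized gap function is $\phi_\rho=\min_i g^i_\rho$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, let $p(x)\in\Omega(x)$, and let $i$ attain the minimum in $r_\rho(x)$. Then*

$$d(x,\operatorname{sol}(\mathrm{GVIMQVI}))\le C_i(\rho)\sqrt{2\rho\,\phi_\rho(x)}.$$

*Proof.* Fix $j$, and write $R=R^j_\rho(x)$ and $c=c_j(p(x)-R)$. The function $c_j$ is concave and vanishes at $p(x)$. For $0<t<1$, testing (9) at $p(x)-tR\in\Omega(x)$ therefore gives

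$$g^j_\rho(x)=c-\frac{\|R\|^2}{2\rho}\ge tc-\frac{t^2\|R\|^2}{2\rho}.$$

Thus $c\ge(1+t)\|R\|^2/(2\rho)$. Letting $t\to1$ gives $g^j_\rho(x)\ge\|R\|^2/(2\rho)$. Hence $r_\rho(x)^2\le2\rho\,\phi_\rho(x)$, and (6) applies. ∎

## 5. The D-gap function

For $\gamma>\lambda>0$, the D-gap function is $G_{\gamma\lambda}=\min_i(g^i_\gamma-g^i_\lambda)$. It gives a bound with no feasibility restriction on $x$.

**Corollary 5.1.** *Let the assumptions of Theorem 3.1 hold with $\rho=\lambda$, and let $\gamma>\lambda$. For every $x\in\mathbb R^n$ and every $i$ attaining the minimum in $r_\lambda(x)$,*

$$d(x,\operatorname{sol}(\mathrm{GVIMQVI}))\le C_i(\lambda)\sqrt{\frac{2\gamma\lambda}{\gamma-\lambda}\,G_{\gamma\lambda}(x)}.$$

*Proof.* For each $j$, test the maximum defining $g^j_\gamma(x)$ at the maximizer for $g^j_\lambda(x)$. This gives

$$g^j_\gamma(x)-g^j_\lambda(x)\ge\Big(\frac1{2\lambda}-\frac1{2\gamma}\Big)\|R^j_\lambda(x)\|^2.$$

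Take the minimum over $j$ and apply (6). ∎

## 6. Conclusions

Under the hypotheses of Theorem 3.1, the residual error bound comes from the angle at the nearest point of a segment. The convex term enters only through the inequality $h\le h(w)$ on that segment, and the moving constraint enters only through the estimate of $\|e\|$. The bounds for the regularized gap function and the D-gap function then follow by testing the maximum in (9).
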